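# The approximability of heterogeneous multicrew scheduling and routing in road restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the heterogeneous multicrew scheduling and routing problem (MCSRP), crews repair damaged nodes of a road network to reconnect demand nodes to a depot, and no crew can pass a damaged node before it is repaired. Moreno, Alem, Gendreau and Munari proved that the problem is NP-hard. This paper determines how well it can be approximated when the number of crews is part of the input. The answer is tight up to a constant factor on trees unless P = NP, and up to a logarithmic factor on general networks under the Exponential Time Hypothesis (ETH). Let $r$ be the number of damaged nodes. On trees, we give an $O(\sqrt r)$-approximation and prove that ratio $c_0\sqrt r$ is NP-hard for some constant $c_0>0$. Ratio $r^{1/2-\varepsilon}$ remains NP-hard on trees when the crews differ only in the nodes that they are able to repair. On general networks, ratio $O(r/c)$ is achievable in time $r^{O(c)}$ times a polynomial. Already on a two-row grid with one demand node, ratio $r^{1-\varepsilon}$ is NP-hard, and the ETH excludes ratio $o(r/\log r)$ in polynomial time.

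**keywords:** Road restoration; crew synchronization; approximation algorithms; hardness of approximation; humanitarian logistics.

## 1 Introduction

After a flood or an earthquake, the obstacles that isolate a town also block the teams sent to remove them. These teams have different equipment, so a crew that can clear one obstacle may have to wait at another until a second crew arrives. A restoration plan must therefore put the right combination of crews on the same road at the same time.

Moreno et al. (2020) modeled this situation as the heterogeneous multicrew scheduling and routing problem (MCSRP). Its objective is the demand-weighted sum of the times at which the demand nodes become accessible. They proved that the MCSRP is NP-hard (their Proposition 5) by a reduction from the metric traveling salesman problem. That problem has constant-factor approximations, so their proof leaves open whether plans close to the optimum can always be computed quickly. We show that they cannot, unless P = NP, and we quantify the loss.

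Let $r$ be the number of damaged nodes, $N$ the length of the input, and $\varepsilon>0$ any constant. The paper makes four contributions.

1. **General networks.** For every integer $1\le c\le r$, a $64r/c$-approximation can be computed in time $r^{O(c)}N^{O(1)}$ (Proposition 2). In particular, ratio $\varepsilon r$ is achievable in polynomial time for $r\ge 64/\varepsilon$.
2. **A nearly matching lower bound.** Ratio $N^{1-\varepsilon}$, and hence $r^{1-\varepsilon}$, is NP-hard on ladders with one demand node. Under the ETH, ratio $o(r/\log r)$ is impossible in polynomial time. For ratios $r^{1-\gamma}$ with $0<\gamma<1$, the ETH also makes the running time above optimal up to a logarithmic factor in the exponent (Proposition 5).
3. **The threshold on trees.** Unless P = NP, the best polynomial-time ratio on trees is $\Theta(\sqrt r)$ (Propositions 4 and 9).
4. **Differences in skills alone.** Ratio $r^{1/2-\varepsilon}$ is NP-hard on subdivided stars even if all crews have the same travel times (Proposition 7).

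In all the hard instances, every repair takes one time unit, each damaged node can be repaired by at most three crews, and the distance limits on relief paths are inactive. The number of crews grows with the instance. Our lower bounds therefore do not cover the single-crew case, to which the proof of Moreno et al. (2020) also applies.

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 presents the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background literature

Research on road restoration has concentrated on exact methods and heuristics. Maya-Duque et al. (2016) and Moreno et al. (2019) treated a single crew. Akbari and Salman (2017) studied synchronized identical crews, and Akbari et al. (2021) and Ajam et al. (2022) developed heuristics for coordinated teams. To our knowledge, no approximation guarantee has been published for the MCSRP, and the strongest published lower bound is the one that follows from Moreno et al. (2020). Their reduction preserves objective values, so it transfers the constant-factor hardness of the metric traveling salesman problem.

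Related repair problems arise in power distribution. Tan et al. (2017) gave 2-approximations for radial networks with identical crews and no travel times. Çavdar et al. (2022) added the routing of one crew and proved NP-hardness. In those models, damage does not obstruct the crews. Waiting until one of several routes is open resembles scheduling with AND/OR precedence constraints, for which Goldwasser and Motwani (1997) derived subpolynomial inapproximability factors from Label Cover. Our reductions do not pass through that problem.

Several of our tools are borrowed. Concatenating solutions for doubling time budgets is the method of Blum et al. (1994) for minimum latency. The tree algorithm uses filtering (Lin and Vitter, 1992) and conditional expectations (Raghavan, 1988). Trade-offs between time and ratio, with lower bounds under the ETH, were obtained for other problems by Bonnet et al. (2018). Our tree instances repeat requirements at geometrically spaced frequencies, an idea related to the job shop constructions of Feige and Scheideler (2002) and Mastrolilli and Svensson (2011). The last reduction turns inconsistent local assignments into conflicts, as in Feige et al. (1996), and amplifies the gap with expander walks (Ajtai et al., 1987; Alon et al., 1995). Table 1 summarizes the results.

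**Table 1:** Polynomial-time approximability of the MCSRP with an arbitrary number of crews.

| Networks | Achievable ratio | Excluded unless P = NP | Excluded under the ETH |
|---|---|---|---|
| General | $\varepsilon r$ | $N^{1-\varepsilon}$ | $o(r/\log r)$ |
| Trees | $O(\sqrt r)$ | $c_0\sqrt r$ | $c_0\sqrt r$ |
| Trees, identical travel times | $O(\sqrt r)$ | $r^{1/2-\varepsilon}$ | $o(\sqrt r/\log^{3/2}r)$ |

## 3 Problem description

An instance consists of an undirected graph $G=(\mathcal V,E)$ with an undamaged depot $0$, a set $\mathcal V^{\mathtt r}$ of $r\ge2$ damaged nodes, a set $\mathcal V^{\mathtt d}$ of demand nodes, and a set $\mathcal K$ of crews. Crew $k$ traverses edge $e$ in time $\tau_{ke}$. The crews in $\mathcal K_v\subseteq\mathcal K$ are *eligible* for the damaged node $v$, and $k\in\mathcal K_v$ repairs it in time $\delta_{kv}$. Each edge has a length $\ell_e$. Each demand node $i$ has a demand $d_i\ge1$ and a distance limit $l_i^{\mathtt d}$. A *relief path* for $i$ is a path from the depot to $i$ of length at most $l^{\mathtt d}_i$. All data are nonnegative integers.

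In a *plan*, the crews start at the depot at time zero and then travel, wait and repair. Each repair is performed by one eligible crew without interruption. No crew may leave a damaged node before its repair is complete. We list the repairs in order of completion. If zero durations cause ties, the list must place each repair after those of all damaged nodes that its crew has previously passed.

The accessibility time $Z_i$ is the first time at which some relief path for $i$ contains no unrepaired node. The cost of a plan is $\sum_i d_iZ_i$, and $\mathrm{OPT}$ is the minimum cost, assumed finite. Deleting unnecessary waiting, and loops between consecutive repairs of a crew, delays no repair. Hence this description is equivalent to that of Moreno et al. (2020), and there is an optimal plan with integer times. We fix one and let $O_T$ be the set of nodes that it repairs by time $T$.

For $S\subseteq\mathcal V^{\mathtt r}$, let $U(S)$ be the total demand that is inaccessible when exactly $S$ has been repaired. The function $U$ is nonincreasing and is computed by a shortest path algorithm.

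A plan *from $S$* treats the nodes of $S$ as undamaged. A *sortie* is such a plan in which all crews return to the depot, and its *duration* is the time of the last return. A plan that completes its repairs by time $t$ gives a sortie of duration at most $2t$, since each crew can retrace its route after its last repair. Sorties can be executed one after another, with any repeated repair replaced by waiting.

Lower bounds on ratios refer to all sufficiently large $r$, and logarithms are binary. We use the ETH in the form given by the sparsification lemma (Impagliazzo et al., 2001): for some $\sigma_0>0$, 3SAT with $n$ variables and $m$ clauses cannot be decided in time $O(2^{\sigma_0(n+m)})$.

## 4 Approximation algorithms

Section 4.1 reduces the problem to a single time budget. Sections 4.2 and 4.3 then treat general networks and trees.

### 4.1 Reduction to a time budget

**Proposition 1.** *Suppose that, for every integer $T\ge0$, one can construct a sortie from $\emptyset$ of duration at most $\rho T$ that repairs a set $S_T$ with $U(S_T)\le2U(O_T)$. Then polynomially many such constructions give a plan of cost at most $8\rho\,\mathrm{OPT}$.*

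*Proof.* Execute the sorties for $T=0,1,2,4,\dots$ until $U(S_T)=0$. This happens at the latest when $T\ge\mathrm{OPT}$, so the number of sorties is polynomial in $N$.

The cost is the integral over time of the inaccessible demand. This demand is at most $2U(O_0)$ during the sortie for $T=1$, and at most $2U(O_{2^j})$ during the sortie for $T=2^{j+1}$. If $Z_i^*$ are the optimal accessibility times, then $U(O_T)=\sum_{i:Z_i^*>T}d_i$. The cost is therefore at most
$$
2\rho\sum_{i:Z_i^*\ge1}d_i\Big(1+\sum_{j\ge0:\,2^j<Z_i^*}2^{j+1}\Big)\le8\rho\sum_i d_iZ_i^*.\qquad\square
$$

### 4.2 General networks

**Proposition 2.** *For every integer $1\le c\le r$, a plan of cost at most $(64r/c)\,\mathrm{OPT}$ can be computed in time $r^{O(c)}N^{O(1)}$.*

*Proof.* Fix $T$ and a repaired set $S$. Let $v_1,\dots,v_s$ be distinct damaged nodes outside $S$, with $s\le c$. Call this sequence *quick* if some plan from $S$ repairs exactly these nodes, in this order, by time $T$. We first give a test that accepts every quick sequence and, whenever it accepts, returns a plan that repairs the sequence by time $2T$.

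Put $g=T/c$. Enumerate deadlines $\Delta_1,\dots,\Delta_s\in\{0,g,\dots,2cg\}$ and a partition of the sequence into classes. Crew $k$ is *suitable* for a class if, for each $v_i$ in the class, it is eligible for $v_i$ and has a timed route with the following properties:

- It starts at the preceding node $v_p$ of the class at time $\Delta_p$, or at the depot at time zero if there is no such node.
- Its intermediate damaged nodes lie in $S\cup\{v_1,\dots,v_{i-1}\}$, and it leaves each $v_j$ no earlier than $\Delta_j$.
- It reaches $v_i$ by time $\Delta_i-\delta_{kv_i}$.

Suitability is decided by earliest-arrival shortest path computations. The test accepts if, for some deadlines and partition, the classes can be matched to distinct suitable crews. In that case, induction on $i$ shows that the routes form a plan that repairs $v_i$ by time $\Delta_i\le2T$.

Now suppose that the sequence is quick, with completion times $C_1,\dots,C_s\le T$. Partition it according to the crews used. Set $\Delta_i=(\lfloor C_i/g\rfloor+i)g$, or $\Delta_i=0$ if $T=0$. Then
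$$
C_i+(i-1)g\le\Delta_i\le C_i+ig\le2T. \tag{1}
$$
Take the route that the crew repairing $v_i$ follows after its preceding repair, and delay it by $(i-1)g$. The delayed route leaves each $v_j$ with $j<i$ no earlier than $C_j+(i-1)g\ge\Delta_j$. It completes $v_i$ at time $C_i+(i-1)g\le\Delta_i$. Thus the test accepts.

The algorithm starts with $S=\emptyset$. While a sequence of length $c$ is accepted, it executes the corresponding sortie and updates $S$. It then executes one more sortie, for the accepted sequence of length less than $c$ (possibly empty) that leaves the least inaccessible demand.

Consider the set $S$ before this last sortie, and list $O_T\setminus S$ in the order of the optimal plan. Every initial part of this list is quick: each crew follows the optimal plan until its last repair in that part. Hence the list has fewer than $c$ nodes, and it is a candidate for the last sortie. It follows that $U(S_T)\le U(O_T)$.

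There are at most $r/c+1\le2r/c$ sorties, each of duration at most $4T$, so Proposition 1 applies with $\rho=8r/c$. Each step examines $r^{O(c)}$ combinations of a sequence, deadlines and a partition. $\square$

### 4.3 Tree networks

Let $G$ be a tree rooted at the depot, and let $P_v$ be the path from the depot to $v$. A single such path is restored optimally by sending all crews along it.

To make this precise, define $\alpha_k(0)=0$ and proceed away from the root. Put $f(v)=0$ if $v$ is undamaged, and $f(v)=\min_{k\in\mathcal K_v}(\alpha_k(v)+\delta_{kv})$ otherwise. For a child $v'$ joined to $v$ by edge $e$, put
$$
\alpha_k(v')=\max\{\alpha_k(v),f(v)\}+\tau_{ke}.
$$

**Proposition 3.** *On a tree, no plan repairs a damaged node $v$ before time $f(v)$. If $f(v)$ is finite, some plan repairs all damaged nodes of $P_v$ by time $f(v)$.*

*Proof.* By induction along $P_v$, no plan brings crew $k$ to a node $u$ before $\alpha_k(u)$, or repairs $u$ before $f(u)$. All these bounds are attained if every crew follows $P_v$ and each damaged node is repaired by a crew attaining the minimum in the definition of $f$. $\square$

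We call the resulting sortie a *convoy* to $v$. The next algorithm uses convoys for long paths and lets the crews work separately on the rest.

**Proposition 4.** *On trees, the MCSRP has a deterministic polynomial-time $O(\sqrt r)$-approximation.*

*Proof.* Fix $T$. By Proposition 1, it suffices to repair a set $X$ with $U(X)\le2U(O_T)$ by sorties of total duration $O(\sqrt r)\,T$.

*Selecting the nodes.* Introduce a variable $x_{kv}$ whenever $v$ is damaged, $k\in\mathcal K_v$, $f(v)\le T$, and
$$
\sum_{e\in P_v}\tau_{ke}+\delta_{kv}\le T. \tag{2}
$$
All other $x_{kv}$ are zero. With all variables in $[0,1]$, minimize $\sum_i d_iy_i$ subject to
$$
x_{kv}\le z_{ke}\qquad\forall\,k\in\mathcal K,\ v\in\mathcal V^{\mathtt r},\ e\in P_v, \tag{3}
$$
$$
\sum_e\tau_{ke}z_{ke}+\sum_v\delta_{kv}x_{kv}\le T\qquad\forall\,k\in\mathcal K, \tag{4}
$$
$$
\sum_kx_{kv}\ge1-y_i\qquad\forall\,i\in\mathcal V^{\mathtt d},\ v\in\mathcal V^{\mathtt r}\cap P_i. \tag{5}
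$$
The repairs completed by time $T$ in the optimal plan, together with the paths leading to them, give a feasible solution of value $U(O_T)$.

Solve the linear program, and let $X$ consist of the damaged nodes on the paths $P_i$ with $y_i\le1/2$. Then $U(X)\le2U(O_T)$, and $X$ contains all damaged ancestors of its nodes. Each $v\in X$ satisfies $\sum_kx_{kv}\ge1/2$, and hence $f(v)\le T$.

*Forming bundles.* A *bundle* for crew $k$ is a set of nodes for which $k$ is eligible and which it could repair in a round trip of duration at most $3T$ if all other nodes were undamaged. Subsets of bundles are bundles. We construct a probability distribution on bundles in which each $v$ appears with probability $x_{kv}/3$.

For $\theta\in(0,1]$, let $X_{k\theta}=\{v:x_{kv}\ge\theta\}$. Let $W_k(\theta)$ be the time that $k$ needs for these repairs, plus the sum of $\tau_{ke}$ over the subtree joining them to the depot. By (3) and (4), $\int_0^1W_k(\theta)\,d\theta\le T$.

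Suppose that $T>0$. A depth-first tour repairs $X_{k\theta}$ in time at most $2W_k(\theta)$. Group the nodes by the interval $[jT,(j+1)T)$ in which their repair starts. Each group is a bundle. Indeed, by (2), reaching its first node takes at most $T$. Following the tour until its last repair starts takes at most $T$. By (2) again, that repair and the return take at most $T$.

There are at most $1+2W_k(\theta)/T$ groups, so the integral over $\theta$ of the number of groups is at most 3. The same holds for $T=0$, when $X_{k\theta}$ is itself a bundle. Give each group one third of the measure of the values $\theta$ that produce it, and give the remaining probability to the empty bundle. This is the required distribution, and its support has polynomial size.

If the crews draw bundles independently, a node $v\in X$ is missed with probability
$$
\prod_k(1-x_{kv}/3)\le e^{-1/6}<6/7.
$$
Given any nonnegative weights on $X$, the method of conditional expectations therefore selects one bundle per crew so that at least $1/7$ of the weight is covered.

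*Scheduling the repairs.* The *depth* of an unrepaired node $v\in X$ is the current number of unrepaired nodes on $P_v$, including $v$. While some depth exceeds $\sqrt r$, send a convoy to such a node. Each convoy repairs more than $\sqrt r$ new nodes and has duration at most $2T$. There are thus at most $\sqrt r$ convoys. Afterwards the potential
$$
\Psi=\sum_{v\in X\text{ unrepaired}}2^{\operatorname{depth}(v)}
$$
is at most $r2^{\sqrt r}$.

The *frontier* consists of the nodes of depth one. For each unrepaired $v\in X$, exactly one frontier node lies on $P_v$. Assign the term of $v$ in $\Psi$ to that node as weight. Select bundles that cover weight at least $\Psi/7$, and give each covered frontier node to one crew whose bundle contains it.

The path to a frontier node contains no other unrepaired node, so these repairs form a sortie of duration at most $3T$. Every term assigned to a repaired node is halved or removed. Hence $\Psi$ is multiplied by at most $13/14$. After $O(\sqrt r+\log r)=O(\sqrt r)$ such sorties we have $\Psi<1$, and all of $X$ is repaired. $\square$

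## 5 Hardness of approximation

Throughout this section, $\varphi$ is a 3CNF formula with $n$ variables and $m$ clauses. All repair times, demands and edge lengths equal 1, and all distance limits equal $|\mathcal V|$. For each crew, every edge is either *fast*, with travel time 1, or *slow*, with a travel time $H$ polynomial in $|\mathcal V|$.

The reductions share one principle. If $\varphi$ is satisfiable, the crews cross slow edges only once, simultaneously, at the start. Otherwise, the work repeatedly stops until some crew crosses a slow edge.

### 5.1 Ladders with one demand node

A *ladder* is a grid with two rows. We call the rows its upper and lower *rails*, and the edges between them its *rungs*.

**Proposition 5.** *The following hold for the MCSRP on ladders with one demand node.*

*(a) For every $\varepsilon>0$, approximation within $N^{1-\varepsilon}$ is NP-hard.*

*(b) Under the ETH, no polynomial-time algorithm has ratio $o(r/\log r)$.*

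*(c) Under the ETH, for every $\gamma\in(0,1)$, no algorithm achieves ratio $r^{1-\gamma}$ in time $2^{o(r^\gamma)}N^{O(1)}$.*

*Proof.* Let $w=m+n+2$, and let $L\ge1$ be an integer. There is one crew for each of the $2n$ literals, and one further crew, the *inspector*. The ladder has an undamaged first column whose upper node is the depot, then $L$ identical blocks, and finally an undamaged column containing the demand node. A block has the following $w$ columns, in order:

- One column for each clause. Its upper node is damaged, and the crews of the literals in the clause are eligible.
- One undamaged *switch* column.
- One column for each variable $x$. Its lower node is damaged, and the crews of $x$ and $\neg x$ are eligible.
- One *gate* column. Both nodes are damaged, and only the inspector is eligible.

Thus $r=Lw$. Put $H=4r$. For the literal crews, the rail edges are fast and the rungs are slow. The fast edges of the inspector form a single path $P$ from the depot. In each block, $P$ follows the upper rail to the switch column, descends, follows the lower rail to the gate column, and ascends.

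Suppose that $\varphi$ is satisfiable. The crews of the false literals first cross the rung at the depot, in time $H$. Then all crews advance one column at a time, with the true literals on the upper rail, the false literals on the lower rail, and the inspector on $P$. Every damaged node is reached by an eligible crew, and each column takes at most four time units. Hence $\mathrm{OPT}\le H+4Lw=2H$.

Suppose that $\varphi$ is unsatisfiable, and consider any plan of finite cost. Let $t_j$ be the first completion time in the gate column of block $j$, and put $t_0=0$. The inspector is in that column at time $t_j$, and no crew enters block $j$ before time $t_{j-1}$. We claim that $t_j\ge t_{j-1}+H$.

Assume otherwise. Then the inspector crosses block $j$ using only edges of $P$, so it passes every clause node and every variable node of the block. All these nodes are therefore repaired between $t_{j-1}$ and $t_j$. Within this interval, no literal crew can repair nodes on both rails.

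Let $A$ be the set of literals whose crews repair a clause node of the block. Then $A$ meets every clause. For each variable, one of its two crews repairs a node on the lower rail, so $A$ contains no complementary pair. Hence $A$ extends to a satisfying assignment, a contradiction.

Every relief path meets the last gate column, so $\mathrm{OPT}\ge t_L\ge LH$. Consequently, any algorithm with ratio less than $L/2$ decides whether $\varphi$ is satisfiable. The instance has length $N=O(Lw^2\log(Lw))$, and it remains to choose $L$.

For (a), take $L=w^p$ for a sufficiently large constant $p$. Then $N^{1-\varepsilon}<L/2$ for large $w$.

For (b), fix $\sigma>0$ and take $L=\lceil2^{\sigma w}\rceil$. Then $r/\log r\le L/\sigma$, so a ratio $o(r/\log r)$ is below $L/2$ for large $w$. This decides 3SAT in time $2^{O(\sigma w)}$, with a constant independent of $\sigma$. For small $\sigma$, the ETH is contradicted.

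For (c), take $L=\lceil(3w)^{1/\gamma}/w\rceil$. Then $r^{1-\gamma}\le L/3$, $r^\gamma=O(w)$ and $N=w^{O(1)}$. The algorithm would decide 3SAT in time $2^{o(w)}$. $\square$

For comparison with (c), Proposition 2 with $c=\lceil64r^\gamma\rceil$ achieves ratio $r^{1-\gamma}$ in time $2^{O(r^\gamma\log r)}N^{O(1)}$.

### 5.2 A family of tree instances

The gates of a ladder force its two rails to advance together. In a tree, different roads may advance at different rates, so the construction must limit their total progress at every scale.

A *branch instance* has an undamaged subtree, the *trunk*, which contains the depot. From the trunk hang $L$ paths, the *branches*. Each branch consists of $L$ consecutive *segments* of damaged nodes, followed by a demand node. We put $H=|\mathcal V|^2$. Only trunk edges may be slow, and each path from the depot has at most one slow edge for any given crew.

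For each branch $u$ and each *level* $a=0,\dots,J$, we specify a nonempty list of at most $s_a$ nonempty sets of crews. This list is the level-$a$ *test* of $u$. The level of segment $i\in\{1,\dots,L\}$ is the largest $a\le J$ such that $2^a$ divides $i$. The segment has one damaged node for each set in the test of that level, and this set contains exactly the crews eligible for the node. Therefore
$$
L^2\le r\le L^2\sum_{a=0}^J\frac{s_a}{2^a}. \tag{6}
$$

A *zone* of a crew is a component of the tree after its slow edges are deleted. Each branch lies within one zone of each crew. A *placement* selects one zone for every crew. Under a placement, branch $u$ *passes* a test if every set in the test contains a crew whose selected zone contains $u$.

**Proposition 6.** *Consider a branch instance.*

*(a) If all branches pass all their tests under some placement, then $\mathrm{OPT}\le2HL$.*

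*(b) Suppose that, under every placement, the numbers $n_a$ of branches passing their level-$a$ tests satisfy*
$$
n_J\le1\qquad\text{and}\qquad\sum_{a<J}2^{a+1}n_a\le8L. \tag{7}
$$
*Then $\mathrm{OPT}\ge\lfloor L/20\rfloor HL/2$.*

*Proof.* For (a), all crews move through the trunk to their zones, in time at most $H+|\mathcal V|$. The damaged nodes are then repaired one at a time, outward along each branch, by eligible crews that stay in their zones. Each repair takes at most $|\mathcal V|$ time units including travel. The work ends by time $H+(r+1)|\mathcal V|\le2H$.

For (b), take any plan and divide time into windows $[jH,(j+1)H)$. The repairs that one crew completes within a window lie in a single zone. Select these zones, choosing arbitrarily for crews that complete no repair. This associates a placement with the window.

Call a segment *swept* if all its repairs are completed within the window. The nodes of a branch are repaired in order, so its swept segments are consecutive. If the highest level among them is $a$, the branch passes its level-$a$ test. If moreover $a<J$, none of their indices is divisible by $2^{a+1}$, so there are fewer than $2^{a+1}$ of them. By (7), the number of segments swept in the window is at most
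$$
\sum_{a<J}2^{a+1}n_a+Ln_J\le9L.
$$

Each branch finishes at most one further segment in the window, namely one that has a repair completed earlier. Hence at most $10L$ segments are finished per window, and at most $L^2/2$ in the first $\lfloor L/20\rfloor$ windows. At least $L/2$ demand nodes thus have accessibility time at least $\lfloor L/20\rfloor H$. $\square$

The two cases differ by the factor $\lfloor L/20\rfloor/4$. By (6), this factor is $\Omega(\sqrt r)$ if $\sum_as_a/2^a$ is bounded. We first give simple tests that lose an additional factor but use identical travel times.

### 5.3 Identical travel times

**Proposition 7.** *Consider the MCSRP on subdivided stars centered at the depot, with unit repair times and the same travel times for all crews. For every $\varepsilon>0$, approximation within $r^{1/2-\varepsilon}$ is NP-hard. Under the ETH, no polynomial-time algorithm has ratio $o(\sqrt r/\log^{3/2}r)$.*

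*Proof.* Let $w=m+n$, $J\ge2$ and $L=J2^J$. The trunk is a star with $L$ edges, all slow for every crew, and one branch hangs from each leaf. Number the branches $1,\dots,L$.

For each pair $u<v$ and each literal $\lambda$, create a crew $(\lambda,u,v)$. Define two lists of sets of these crews. The list $\Lambda(u,v)$ has one set for each clause, containing the crews of its literals. The list $\Lambda(v,u)$ has one set for each variable, containing the crews of its two literals.

At level $a$, divide the branches into $2^{J-a}$ groups of size $J2^a$. The level-$a$ test of $u$ is the concatenation of the lists $\Lambda(u,v)$ over all other members $v$ of its group. We may take $s_a=J2^aw$, so (6) gives
$$
L^2\le r\le L^2(J+1)^2w. \tag{8}
$$

If $\varphi$ is satisfiable, place crew $(\lambda,u,v)$ at branch $u$ when $\lambda$ is true, and at branch $v$ otherwise. Every test is passed.

Conversely, suppose that two branches $u<v$ of one group both pass their tests at that level. The literals whose crews $(\lambda,u,v)$ are placed at $u$ meet every clause. They contain no complementary pair, because one crew of each variable is placed at $v$. Hence $\varphi$ is satisfiable.

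For unsatisfiable $\varphi$, we therefore have $n_a\le2^{J-a}$. Thus $n_J\le1$ and $\sum_{a<J}2^{a+1}n_a\le2L$, and Proposition 6 gives a gap $\Omega(L)$.

Take $J=\lceil p\log w\rceil$ for a sufficiently large constant $p$. The instance has polynomial size, and (8) gives $r^{1/2-\varepsilon}=o(L)$. This proves the first statement.

For the second, fix $\sigma>0$ and take $J=\lceil\sigma w\rceil$. Since $\log r\ge J$, (8) gives $\sqrt r/\log^{3/2}r\le2L/\sqrt\sigma$. An algorithm with the stated ratio would decide 3SAT in time $2^{O(\sigma w)}$ for every $\sigma>0$. $\square$

### 5.4 The tight lower bound on trees

In Proposition 7, every test contains a copy of the formula, and each crew relates only two branches. To remove both losses, we let the frequent tests examine only a few clauses, and we let one crew serve many branches. From now on, the trunk is a path on $L$ nodes that starts at the depot, with one branch at each node. Such a tree is a *comb*, and it has maximum degree three.

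Let $\mathcal G$ be a group of branches, and give each $u\in\mathcal G$ a nonempty set $\Phi(u)$ of clauses of $\varphi$. We say that $u$ *reads* the variables occurring in $\Phi(u)$. Let $b\ge1$ be the least integer such that every variable has at most $2^b$ readers in $\mathcal G$.

**Proposition 8.** *One can construct in polynomial time a set of crews, each with at most one slow edge, and for each $u\in\mathcal G$ a test with at most $4|\Phi(u)|b^3$ sets, with the following properties.*

*(a) If $\varphi$ is satisfiable, all members of $\mathcal G$ pass under some placement.*

*(b) Let $A$ be the set of members that pass under an arbitrary placement. Some truth assignment satisfies $\Phi(u)$ for all $u\in A$, except possibly those that are the only reader in $A$ of some variable.*

*Proof.* Fix a variable $x$. Label its readers from left to right with distinct $b$-bit strings in increasing order. For each bit string $\pi$ of length less than $b$ and each literal $\lambda\in\{x,\neg x\}$, create a crew $(\lambda,\pi)$.

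The readers whose labels start with $\pi0$ lie to the left of those whose labels start with $\pi1$. If both kinds exist, the slow edge of the crew is a trunk edge that separates them. Otherwise the crew has no slow edge.

For a reader $u$ of $x$, define the *team* of $\lambda$ at $u$ by
$$
Q_u(\lambda)=\{(\lambda,\pi):\text{the label of }u\text{ starts with }\pi0\}\ \cup\ \{(\neg\lambda,\pi):\text{the label of }u\text{ starts with }\pi1\}.
$$
Every team has exactly $b$ crews.

Let $\Phi^+(u)$ consist of $\Phi(u)$ and the clause $x\vee\neg x$ for each variable $x$ read by $u$. For each clause $\lambda_1\vee\dots\vee\lambda_t$ of $\Phi^+(u)$, and each choice of crews $k_j\in Q_u(\lambda_j)$, put the set $\{k_1,\dots,k_t\}$ in the test of $u$. This gives at most $4|\Phi(u)|b^3$ sets.

Say that $u$ *holds* $\lambda$ if every crew in $Q_u(\lambda)$ is placed in a zone containing $u$. By distributivity, $u$ passes its test if and only if it holds a literal of every clause in $\Phi^+(u)$.

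For (a), take a satisfying assignment. If $\lambda$ is true, place crew $(\lambda,\pi)$ in a zone containing the readers with prefix $\pi0$. If $\lambda$ is false, place it in a zone containing those with prefix $\pi1$. Every reader of a variable then holds its true literal, so every member of $\mathcal G$ passes.

For (b), we first show that two distinct readers cannot hold complementary literals. Suppose that $u$ lies to the left of $v$, that $u$ holds $\lambda$, and that $v$ holds $\neg\lambda$. Let $\pi$ be the longest common prefix of their labels. Then crew $(\lambda,\pi)$ belongs to both $Q_u(\lambda)$ and $Q_v(\neg\lambda)$. Its slow edge separates $u$ from $v$, a contradiction.

Now let $x$ have at least two readers in $A$. Each of them holds a literal of $x$, because of the clause $x\vee\neg x$. By the preceding paragraph, they all hold the same literal and none holds its complement. Make that literal true, and assign the remaining variables arbitrarily. If $u\in A$ is not the only reader in $A$ of any variable, every literal that it holds is true, so $\Phi(u)$ is satisfied. $\square$

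To choose the clause sets, we use two published results.

*Bounded-occurrence gap 3SAT* (Feige, 1998, building on Arora et al., 1998). There is a constant $\eta>0$ for which the following is NP-hard. Given a formula with exactly three literals per clause and exactly five occurrences of each variable, decide whether it is satisfiable or every assignment violates at least $\eta m$ clauses. Such formulas have $n\le m$.

*Expander walks.* For this $\eta$, there are integers $D\ge4$ and $\kappa\ge1$ with the following property. For every sufficiently large $m$, one can construct in polynomial time a $D$-regular graph on $m$ vertices such that, for every set $B$ of at most $(1-\eta)m$ vertices and every $a\ge0$, at most a fraction $4^{-a}$ of the walks with $\kappa a$ steps stay in $B$.

The second statement combines two standard facts. For a large even constant $D$, Alon (2021) constructs $D$-regular graphs of every sufficiently large order whose nontrivial eigenvalues have absolute value at most $\eta D/2$. In such a graph, a random walk with $t$ steps stays in $B$ with probability at most $(1-\eta/2)^t$ (Hoory et al., 2006, Theorem 3.6). It suffices to choose $\kappa$ with $(1-\eta/2)^\kappa\le1/4$.

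**Proposition 9.** *There is a constant $c_0>0$ such that approximating the MCSRP within $c_0\sqrt r$ is NP-hard on combs. This holds with unit repair times, at most three eligible crews per damaged node, and unit travel times on all but at most one edge per crew.*

*Proof.* Let $\varphi$ be an instance of the gap problem, and identify its clauses with the vertices of the expander. Number the edges at each vertex from 1 to $D$. A walk is then described by its first vertex and a sequence of edge numbers.

Put $J=\lceil2\log m\rceil$. Create one branch for each walk with $\kappa J$ steps, in any order along the trunk. The number of branches is $L=mD^{\kappa J}=m^{O(1)}$. The groups and clause sets are as follows.

- At a level $a<J$, two branches are in the same group if their last $\kappa(J-a)$ edge numbers agree. The members of a group correspond bijectively, through their initial parts, to the $mD^{\kappa a}$ walks with $\kappa a$ steps. The set $\Phi(u)$ consists of the clauses on this initial part of $u$.
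- At level $J$, all branches form one group, and $\Phi(u)$ contains all clauses.

Apply Proposition 8 to every group at every level, using separate crews each time. This defines a branch instance of polynomial size.

*Number of damaged nodes.* Let $a<J$. By regularity, exactly $D^{\kappa a}$ walks with $\kappa a$ steps have a prescribed vertex in a prescribed position. A variable therefore has at most $5(\kappa a+1)D^{\kappa a}$ readers in a group. Hence $b=O(a+1)$ and $s_a=O((a+1)^4)$. At level $J$, we have $b=O(\log m)$ and $s_J=O(m\log^3m)=O(2^J)$. Thus $\sum_as_a/2^a=O(1)$, and (6) gives $r=\Theta(L^2)$.

*Satisfiable formulas.* Different groups use different crews, so the placements of Proposition 8(a) can be combined. Proposition 6(a) gives $\mathrm{OPT}\le2HL$.

*Formulas far from satisfiable.* Suppose that every assignment violates at least $\eta m$ clauses, and fix a placement. Consider a group at a level $a<J$ and the assignment given by Proposition 8(b). This assignment satisfies a set $B$ of at most $(1-\eta)m$ clauses.

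At most $n\le m$ passing members are the only passing reader of some variable. Every other passing member corresponds to a walk that stays in $B$. The fraction of the group that passes is therefore at most $4^{-a}+D^{-\kappa a}\le2\cdot4^{-a}$. Summing over the groups gives $n_a\le2\cdot4^{-a}L$, and so
$$
\sum_{a<J}2^{a+1}n_a\le4L\sum_{a\ge0}2^{-a}=8L.
$$

At level $J$, every branch reads every variable. If two branches passed, Proposition 8(b) would give an assignment satisfying $\varphi$. Hence $n_J\le1$, and Proposition 6(b) gives $\mathrm{OPT}\ge\lfloor L/20\rfloor HL/2$.

The two bounds differ by the factor $\lfloor L/20\rfloor/4=\Omega(\sqrt r)$, which proves the proposition. $\square$

## 6 Conclusions

This paper strengthened the NP-hardness of the MCSRP to approximation bounds for an arbitrary number of crews. On trees, Propositions 4 and 9 show that the best polynomial-time ratio is $\Theta(\sqrt r)$ unless P = NP. On general networks, ratio $\varepsilon r$ is achievable for every fixed $\varepsilon>0$, while the ETH excludes ratio $o(r/\log r)$ even on ladders with one demand node. The hard instances make no use of distance limits. Their difficulty lies in deciding which crews should work on the same road. These are worst-case results, and they do not conflict with the small optimality gaps that Moreno et al. (2020) observed with up to five crews.

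Two gaps remain. On general networks, the upper and lower bounds differ by a logarithmic factor, and we do not know whether ratio $o(r)$ is achievable in polynomial time. For crews with identical travel times, we determined the exponent $1/2$ on trees, but not the exponent on networks with cycles.
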